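# Exponential Quantum Communication Advantage for Testing Dependence at Inverse-Polylogarithmic Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice and Bob receive the first and second coordinates of i.i.d. classical samples from a distribution $p$ over $[n]\times[n]$. They must decide whether $p$ is weakly dependent, meaning within $1/10$ of the product of its marginals in trace norm, or $\epsilon$-far in $l_1$-distance from every such distribution. We show that $O(n/\epsilon^2)$ samples and $\mathrm{poly}(\log n,1/\epsilon)$ qubits of communication suffice for every $p$. Classical protocols need $\min\{2^{1/\sqrt\epsilon},n\}^{\Omega(1)}$ bits, however many samples and rounds they use. For $\epsilon=1/\log^2 n$ this is an unconditional exponential separation for a label-invariant testing problem.

We then consider every statistic that averages a Lipschitz function $\varphi$ over the canonical correlations of $p$, assuming that all marginal probabilities are at least $1/(2n)$. Each of them can be estimated with $\tilde O(1/\epsilon)$ qubits. We determine exactly which ones can be estimated with $\mathrm{poly}(\log n,1/\epsilon)$ bits. In particular, $\varphi$ must be real-analytic on $[0,1)$.

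## 1 Introduction

**Background.** Andoni, Malkin and Nosatzki [AMN19] introduced two-party distribution testing, in which the samples are divided between two players who try to communicate as little as possible. They studied closeness testing, where each player samples their own distribution, and independence testing, where each sample is a pair and each player sees one coordinate.

Belovs, Castellanos, Le Gall, Malod and Sherstov [BCL+20] showed that quantum messages can help even though the samples are classical. For closeness testing of distributions of low $l_2$-norm they obtained a quadratic saving, and they proved it optimal for constant $\epsilon$.

How large can the saving be for a natural statistical question? Exponential separations in communication are well known [Raz99], but their inputs satisfy carefully designed promises. Properties such as closeness and independence make sense for every distribution and are unchanged by renaming the labels. Symmetry of this kind often limits the quantum advantage to a polynomial [GHYY24, HY26].

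**Our results.** We work in the second setting of [AMN19]. Pairs $(x_1,y_1),\dots,(x_t,y_t)$ are drawn independently from a distribution $p$ over $[n]\times[n]$. Alice gets $x_1,\dots,x_t$ and Bob gets $y_1,\dots,y_t$. Let $P$ be the matrix of $p$, let $p_A,p_B$ be its marginals, and put
$$\operatorname{dep}(p)=\|P-p_Ap_B^{T}\|_{\rm tr}.$$
This number lies in $[0,1]$, does not depend on the names of the labels, and vanishes exactly when the coordinates are independent. Call $p$ *weakly dependent* if $\operatorname{dep}(p)\le1/10$. In the problem $\mathrm{WD}_{n,t,\epsilon}$, the players must accept weakly dependent distributions and reject those at $l_1$-distance at least $\epsilon$ from every weakly dependent distribution.

Throughout, $n\ge2$ and $0<\epsilon\le1/2$. The letters $C,c$ denote positive absolute constants.

**Theorem 1.** *If $t\ge Cn/\epsilon^2$, then for every $p$ the players can estimate $\operatorname{dep}(p)$ within $\epsilon$, and solve $\mathrm{WD}_{n,t,\epsilon}$, using $\tilde O(1/\epsilon^4)$ qubits.*

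**Theorem 2.** *For every $t$, a classical protocol for $\mathrm{WD}_{n,t,\epsilon}$ needs $\Omega(\min\{2^{1/\sqrt\epsilon},n\}^c)$ bits, even if both marginals are promised to be uniform.*

For $\epsilon=1/\log^2n$, the costs are $\mathrm{polylog}(n)$ qubits and $n^{\Omega(1)}$ bits. The quantum protocol then uses $\tilde O(n)$ samples from a domain of size $n^2$.

Our next result explains which measures of dependence behave in this way. The *canonical correlations* $1=\sigma_1\ge\dots\ge\sigma_n\ge0$ of $p$ are the singular values of the matrix
$$K(p)_{xy}=\frac{p(x,y)}{\sqrt{p_A(x)p_B(y)}}.$$
They are the quantities computed in correspondence analysis. For example, $\sigma_2$ is the maximal correlation and $\sum_{i\ge2}\sigma_i^2$ is Pearson's mean square contingency. For a 1-Lipschitz function $\varphi$ on $[0,1]$, which we always extend evenly to $[-1,1]$, let
$$S_\varphi(p)=\frac1n\sum_{i=1}^n\varphi(\sigma_i).$$
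Call $p$ *balanced* if all its marginal probabilities are at least $1/(2n)$. We cover $[0,1)$ by the *windows*
$$I_0=[-2^{-1/2},2^{-1/2}],\qquad I_m=[2^{-1/m},2^{-1/(4m)}]\quad(m=1,2,4,8,\dots).$$
Let $\deg_\epsilon(\varphi)$ be the least $k$ such that, on each window separately, $\varphi$ is within $\epsilon$ of a polynomial of degree at most $k$.

**Theorem 3.** *Let $\varphi$ be 1-Lipschitz, and consider estimating $S_\varphi(p)$ for balanced $p$.*

1. *If $t\ge Cn/\epsilon^2$, error $\epsilon$ is achievable with $\tilde O(1/\epsilon)$ qubits.*
2. *If $t\ge Cn/\epsilon^2$, error $5\epsilon$ is achievable with $(2^{\deg_\epsilon(\varphi)}/\epsilon)^{C}\log n$ bits.*
3. *For every $t$, error $c\epsilon^2$ requires $\Omega(\min\{2^{\deg_\epsilon(\varphi)},\epsilon n\}^c)$ bits, even for uniform marginals.*

**Corollary 4.** *Consider balanced distributions.*

1. *For a fixed 1-Lipschitz $\varphi$, the statistic $S_\varphi$ can be estimated within $\epsilon$ with $\mathrm{poly}(\log n,1/\epsilon)$ bits, for all $n$ and $\epsilon$, if and only if $\deg_\epsilon(\varphi)=O(\log(1/\epsilon))$. This condition forces $\varphi$ to be real-analytic on $(-1,1)$.*
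2. *Given $Cn/\epsilon^2$ samples, a list $\tilde\sigma$ with $\frac1n\sum_i|\tilde\sigma_i-\sigma_i|\le\epsilon$ can be found with $\mathrm{poly}(1/\epsilon)\log n$ qubits or with $2^{O(1/\epsilon)}\log n$ bits. With any number of samples, $\Omega(\min\{2^{1/\epsilon},n\}^c)$ bits are necessary.*

Thus a single point of non-analyticity in $(-1,1)$ already gives a superpolynomial quantum advantage.

**Overview of our main techniques.** The empirical version of $K(p)$ is the product of a matrix known to Alice and a matrix known to Bob. As in [BCL+20], the players run a quantum query algorithm and implement each query with a short exchange. Here the algorithm is singular value transformation [GSLW19]. A truncation at each scale removes all assumptions on the marginals from Theorem 1.

Most of the work is in the classical lower bound, which has three steps.

1. We define two distributions on permutations. Both hide a subspace, and a fixed quadratic form vanishes on it in only one of the two cases. A circuit of logarithmic length, made of sparse gates, equals the identity in one case and has trace zero in the other.
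2. We split the permutation between the players as an interleaved product. A cheap protocol then behaves like a nonnegative combination of small partial assignments, and we show that such combinations cannot separate the two cases.
3. We close the circuit into a cycle of length $L$. This gives joint distributions that the players can sample without communication. The $L$-th Chebyshev coefficient of $\varphi$, on any chosen window, appears as a gap in $S_\varphi$.

**Relation with earlier work.** Cohen-Steiner, Kong, Sohler and Valiant [CKSV18] approximate the spectrum of a graph with $2^{O(1/\epsilon)}$ random walks, and our classical protocol uses their estimator. Matching lower bounds for non-adaptive walks appear in [JMSS23, PWYY26]. We take from [JMSS23] the comparison of cycles of lengths $L$ and $2L$.

The closest result is by Li, Liao and Yang [LLY26]. They prove a $2^{\Omega(1/\epsilon)}$ lower bound for adaptive local queries to a graph, and also study quantum algorithms in that model. Corollary 4(2) is a communication analogue of their bound. It does not follow from a query lower bound, since our players may send arbitrary functions of all their samples. Approximate degree has been related to the complexity of matrix functions in [MS24, JLS+26]. Those works allow signed matrices, whereas ours are nonnegative with prescribed row sums.

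Huang and Ye [HY26] obtain exponential separations for permutation-invariant promise problems by encoding known hard problems. Zhao et al. [ZZN+26] obtain exponential savings in memory when processing classical samples. Arunachalam, Girish and Lifshitz [AGL23] separate quantum from classical communication for the trace of a product of dense unitaries.

Our analysis of interleaved products follows the general approach of [GV19, AGL23]. Approximation by nonnegative juntas is due to [GLM+16], and density-restoring partitions to [GPW17]. Our hidden subspace is in the spirit of Simon's problem [Sim97] and generic groups [Sho97]. The cyclic clock and the doubling that removes negative entries are standard in Hamiltonian complexity; see [JGL10].

**Open problem.** The exponential gap needs $\epsilon$ to decrease with $n$. By Corollary 4(2), this is unavoidable for Lipschitz spectral statistics of balanced distributions. For $\operatorname{dep}$ with uniform marginals, we leave open where the classical dependence on $\epsilon$ lies between $2^{\Omega(1/\sqrt\epsilon)}$ and $2^{O(1/\epsilon)}$.

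## 2 Preliminaries

### 2.1 Definitions and Notations

Protocols may use any number of rounds and must succeed with probability $2/3$. Bob gives the output. Classical protocols have public coins, while our quantum protocols need no shared resources. Every protocol is charged at least one bit. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$, and logarithms are in base 2.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms, and $J$ for the all-ones matrix. Mirsky's inequalities say that the sorted singular values of $M$ and $M'$ differ by at most $\|M-M'\|_{\rm tr}$ in $l_1$, and by at most $\|M-M'\|_F$ in $l_2$.

The *weight* of a polynomial is the sum of the absolute values of its coefficients. We use three classical facts from approximation theory [DL93].

- **(Jackson)** Let $\psi$ be even, $2\pi$-periodic and 1-Lipschitz, with cosine coefficients $c_j$. For each $D\ge1$ there are $\kappa_j\in[-1,1]$ such that $\sum_{j\le D}\kappa_jc_j\cos j\theta$ is within $O(1/D)$ of $\psi$. In particular, $\varphi$ is within $O(1/D)$ of an even polynomial of degree at most $D$, so $\deg_\epsilon(\varphi)=O(1/\epsilon)$.
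- **(Growth)** A polynomial of degree $k$ bounded by 1 on a fixed interval has weight $2^{O(k)}$. It is therefore at most $2^{O(k)}$ on any fixed bounded subset of $\mathbb C$.
- **(Bernstein)** If the error of best degree-$k$ approximation to a function on an interval decays geometrically in $k$, then the function is real-analytic on that interval.

The trace norm is at most the entrywise $l_1$-norm, so $|\operatorname{dep}(p)-\operatorname{dep}(q)|\le3\|p-q\|_1$. Mixing $p$ with $p_A\otimes p_B$, the latter with weight $\lambda$, multiplies $\operatorname{dep}$ by $1-\lambda$ and moves $p$ by at most $2\lambda$. Consequently
$$\operatorname{dep}(p)\ge\tfrac1{10}+3\epsilon\ \Longrightarrow\ p\text{ is $\epsilon$-far from weakly dependent}\ \Longrightarrow\ \operatorname{dep}(p)\ge\tfrac1{10}+\tfrac{\epsilon}{20}.\tag{1}$$

If the marginals are uniform, then $K(p)=nP$ is doubly stochastic and $\operatorname{dep}(p)=\frac1n\sum_{i\ge2}\sigma_i$.

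### 2.2 The Empirical Estimator

Let $\hat p$ be the empirical distribution of the $t$ pairs. In $K(\hat p)$, unseen labels get zero rows or columns. Define $t\times n$ matrices by $X_{s,x}=\mathbf 1[x_s=x]$ and $Y_{s,y}=\mathbf 1[y_s=y]$. Let $\bar X,\bar Y$ be obtained by normalizing their nonzero columns. Then
$$K(\hat p)=\bar X^T\bar Y,\qquad \hat P-\hat p_A\hat p_B^T=\frac{X^T}{\sqrt t}\cdot\frac{(I-J/t)Y}{\sqrt t}.\tag{2}$$
In both products Alice knows the left factor and Bob the right one. The factors have operator norm at most 1 in the first product, and Frobenius norm at most 1 in the second.

**Lemma 5.** *Let $t\ge n$. For every $p$, we have $\mathbb E|\operatorname{dep}(\hat p)-\operatorname{dep}(p)|=O(\sqrt{n/t})$. For balanced $p$, we also have $\mathbb E\,\frac1n\sum_i|\sigma_i(\hat p)-\sigma_i(p)|=O(\sqrt{n/t})$.*

*Proof.* Each of $\hat P-P$, $\hat p_A-p_A$ and $\hat p_B-p_B$ has expected squared Frobenius norm at most $1/t$. The first claim follows from $\|M\|_{\rm tr}\le\sqrt n\|M\|_F$.

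For the second, let $R_A$ be diagonal with entries $\sqrt{\hat p_A(x)/p_A(x)}$, and define $R_B$ likewise. Put $K'=R_AK(\hat p)R_B$. Its entries are $\hat p(x,y)/\sqrt{p_A(x)p_B(y)}$, so $\mathbb E\|K'-K(p)\|_F^2\le4n^2/t$. Since $|\sqrt z-1|\le|z-1|$, we also have $\mathbb E\|R_A-I\|_F^2\le2n^2/t$, and the same for $R_B$. Finally, $\|K(\hat p)\|\le1$ gives
$$\|K'-K(\hat p)\|_{\rm tr}\le\sqrt n\|R_A-I\|_F+\sqrt n\|R_B-I\|_F+\|R_A-I\|_F\|R_B-I\|_F.$$
Hence $\mathbb E\|K(\hat p)-K(p)\|_{\rm tr}=O(n\sqrt{n/t})$, and Mirsky's inequality finishes the proof. ∎

All our protocols keep only the first $\lceil Cn/\epsilon^2\rceil$ samples and work with $\hat p$.

### 2.3 Classical Protocol

We now prove Theorem 3(2). The basic step is the random walk of [CKSV18].

> **Protocol 1: the $j$-th moment, for $j\ge1$**
> 1. Alice picks a uniform label in $[n]$. If she has not seen it, the result is 0.
> 2. Repeat $j$ times: Alice sends a uniform index $s$ carrying her current label, Bob returns a uniform $s'$ with $y_{s'}=y_s$, and Alice moves to the label $x_{s'}$.
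> 3. The result is 1 if she is back at her first label, and 0 otherwise.

On the seen labels, the transition matrix is similar to $K(\hat p)K(\hat p)^T$. The result therefore has mean $\frac1n\sum_i\sigma_i(\hat p)^{2j}$. Now let $Q$ be a polynomial of degree $D$ and weight $w$. By choosing $j$ in proportion to the absolute value of its coefficient, the players estimate $\frac1n\sum_iQ(\sigma_i(\hat p)^2)$ within $\epsilon$ using $O((1+w^2/\epsilon^2)D\log t)$ bits. Theorem 3(2) thus follows from Lemma 5 and the next lemma, after subtracting $\varphi(0)$.

**Lemma 6.** *Suppose $\varphi(0)=0$, and let $k=\deg_\epsilon(\varphi)+\lceil\log(1/\epsilon)\rceil$. There is a polynomial $Q$ of degree $O(k/\epsilon)$ and weight $2^{O(k)}$ with $|Q(\sigma^2)-\varphi(\sigma)|\le3\epsilon$ on $[0,1]$.*

*Proof.* Symmetrizing the approximation on $I_0$ gives a polynomial $q_0$ with $|q_0(\sigma^2)-\varphi(\sigma)|\le\epsilon$ there.

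Let $g_m$ be the approximation on $I_m$, for $m\ge1$. On this window $u=\sigma^{2m}$ ranges over $[1/4,2^{-1/2}]$. The window has length $\Theta(1/m)$, and $u\mapsto u^{1/(2m)}$ maps the disc $|u-1/2|\le0.4$ to within $O(1/m)$ of it. Rescaling the window and applying the growth bound gives $|g_m(u^{1/(2m)})|\le2^{O(k)}$ on the disc. Truncating the Taylor series at $1/2$ after $O(k)$ terms gives a polynomial $q_m$ with $|q_m(\sigma^{2m})-\varphi(\sigma)|\le2\epsilon$ on $I_m$. By the growth bound again, all the $q_m$ have weight $2^{O(k)}$.

We glue these approximations together. Let $h(u)=\Pr[\mathrm{Bin}(k',u)\ge3k'/8]$. This polynomial has degree at most $k'$ and weight at most $3^{k'}$, and it is nondecreasing on $[0,1]$. It is within $2^{-\Omega(k')}$ of 0 for $u\le1/4$, and of 1 for $u\ge1/2$. Let $M\in[1/\epsilon,2/\epsilon)$ be a power of two, write $z=\sigma^2$, and set
$$w_0=1-h(z),\qquad w_m=h(z^m)-h(z^{2m})\quad(m=1,2,4,\dots,M/2),\qquad w_\infty=h(z^M).$$
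These functions are nonnegative and sum to 1. Each $w_m$, including $w_0$, is $2^{-\Omega(k')}$ outside $I_m$. The same holds for $w_\infty$ when $\sigma<1-\epsilon$. For a sufficiently large $k'=O(k)$, the polynomial
$$Q(z)=w_0\,q_0(z)+\sum_{m\ge1}w_m\,q_m(z^m)+w_\infty\,\varphi(1)$$
has the required properties. ∎

## 3 Quantum Protocol

This section proves Theorem 1 and Theorem 3(1).

### 3.1 Description of the Whole Protocol

We use the following subroutine, which is proved in Section 3.2.

**Lemma 7.** *Suppose Alice holds $A\in\mathbb R^{n\times t}$ and Bob holds $B\in\mathbb R^{t\times d}$, where $d\le n\le t$ and $\|A\|,\|B\|\le1$. For any 1-Lipschitz $\varphi$, they can estimate $\frac1d\sum_{i\le d}\varphi(\sigma_i(AB))$ within $\epsilon$, with failure probability $\eta\le1/3$, using $O(\epsilon^{-1}\,\mathrm{polylog}(1/\epsilon)\log t\log(1/\eta))$ qubits.*

Theorem 3(1) follows from Lemmas 5 and 7 and the first product in (2).

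For Theorem 1, it suffices by (1), (2) and Lemma 5 to estimate $\|AB\|_{\rm tr}$ within $\epsilon$ when $\|A\|_F,\|B\|_F\le1$. Let $\ell=\lceil\log(2n/\epsilon)\rceil$ and $\delta=\epsilon/(20\ell)$. Define
$$f_\lambda(\sigma)=\min\{\lambda,\max\{\sigma-\lambda,0\}\},\qquad F_\lambda(M)=\sum_if_\lambda(\sigma_i(M)).$$

> **Protocol 2: trace norm of a product**
>
> For each $\lambda\in\{2^{-1},\dots,2^{-\ell}\}$:
> 1. The players set to zero the singular values of $A$ and $B$ above $\sqrt{\lambda/\delta}$, obtaining $A'$ and $B'$.
> 2. Bob also sets to zero the singular values of $B'$ below $\delta\sqrt\lambda$, obtaining $B''$.
> 3. They estimate $F_\lambda(A'B'')$ within $\delta$ using Lemma 7.
>
> Bob outputs the sum of the estimates.

On $[0,1]$ we have $\sum_\lambda f_\lambda(\sigma)=\max\{\sigma-2^{-\ell},0\}$. So $\sum_\lambda F_\lambda(AB)$ is within $\epsilon/2$ of $\|AB\|_{\rm tr}$.

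Step 1 removes at most $\delta/\lambda$ singular values from each factor, so it changes the product by a matrix of rank at most $2\delta/\lambda$. The number of singular values above any threshold changes by at most this amount. Integrating over thresholds in $[\lambda,2\lambda]$ shows that $F_\lambda$ changes by at most $2\delta$.

Step 2 changes the product by at most $\delta\sqrt\lambda$ in Frobenius norm. Both $A'B'$ and $A'B''$ have trace norm at most 1, so only indices $i\le1/\lambda$ contribute to $F_\lambda$. By Mirsky's inequality and Cauchy–Schwarz, $F_\lambda$ changes by at most $\delta$.

In Step 3, the matrix $B''$ has rank $d\le1/(\lambda\delta^2)$. If $d=0$ there is nothing to estimate. Otherwise Bob changes basis on the right so that $B''$ has $d$ columns. Both players multiply their matrices by $\sqrt{\delta/\lambda}$, which makes the norms at most 1. If $M$ is the rescaled product, then
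$$F_\lambda(A'B'')=\frac{d\lambda}{\delta}\cdot\frac1d\sum_{i\le d}f_\delta(\sigma_i(M)),\qquad\frac{d\lambda}\delta\le\delta^{-3}.$$
It suffices to apply Lemma 7 with accuracy $\delta^4$ and failure probability $1/(100\ell)$.

The total error is at most $\epsilon/2+4\ell\delta<\epsilon$, and the cost is $\tilde O(1/\epsilon^4)$. This proves Theorem 1. ∎

### 3.2 Singular Value Transformation

*Proof of Lemma 7.* Pad $A$ and $B$ with zeros to square matrices of the same size. Each player extends their matrix to a unitary using one flag qubit. The product $U$ of these unitaries has $M=AB$ as its block with both flags zero. Bob keeps all the registers. To apply $U$ or $U^{-1}$, possibly controlled, he sends $O(\log t)$ qubits to Alice, who applies her factor and returns them.

Let $g$ be an even real polynomial of degree $D$ with $|g|\le1$ on $[-1,1]$. By [GSLW19, Corollary 18], $O(D)$ uses of $U^{\pm1}$ implement a unitary having $g(\sqrt{M^TM})$ as a block. Bob runs the Hadamard test for this unitary on a purification of the uniform mixture of the first $d$ basis vectors. It accepts with probability
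$$\frac12+\frac1{2d}\sum_{i\le d}g(\sigma_i(M)).$$
Amplitude estimation [BHMT02] finds this probability within $\delta$, with probability at least $8/\pi^2$, using $O(\lceil1/\delta\rceil)$ runs of the test and its inverse.

By Jackson's theorem there are even polynomials $g_j$ of degree at most $2^j$ within $O(2^{-j})$ of $\varphi$. Take $\ell=\log(1/\epsilon)+O(1)$ and write $g_\ell=g_0+\sum_{j=1}^\ell(g_j-g_{j-1})$, where $g_0$ is constant. The $j$-th difference has size $O(2^{-j})$. After rescaling it to size 1, accuracy $\Theta(2^j\epsilon/\ell)$ suffices. This takes $O(\ell/\epsilon)$ uses of $U^{\pm1}$. Taking the median of $O(\log(\ell/\eta))$ repetitions for each $j$ proves the lemma. ∎

## 4 Classical Lower Bound

This section proves Theorem 2, Theorem 3(3) and Corollary 4.

### 4.1 A Problem on Permutations

Fix $r=20$. Alice holds $\alpha=(\alpha_1,\dots,\alpha_r)\in S_N^r$ and Bob holds $\beta\in S_N^r$. Their interleaved product is
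$$g(\alpha,\beta)=\beta_r\alpha_r\cdots\beta_1\alpha_1.$$
Let $\mathcal D_\pi$ be the uniform distribution on pairs whose product is $\pi$.

For an integer $k\ge2$, let $V=\mathbb F_2^k\times\mathbb F_2$ and $\mathcal X=\mathbb Z_{k+1}\times\{0,1\}\times V$. Put $N=|\mathcal X|=(k+1)2^{k+2}$. Given a symmetric matrix $G\in\mathbb F_2^{k\times k}$ and a bit $b$, define
$$v_{i,0}=(e_i,0),\quad v_{i,1}=(Ge_i,0)\quad(1\le i\le k),\qquad v_{0,0}=v_{0,1}=(\operatorname{diag}G,\,b).$$
For a permutation $\gamma$ of $V$, define a permutation of $\mathcal X$ by
$$\pi(i,s,\gamma(y))=(i,s,\gamma(y+v_{i,s})).\tag{3}$$
It is even, because a nonzero translation of $V$ consists of $2^k$ transpositions. Let $\mu_b$ be the distribution of $\pi$ for independent uniform $G$ and $\gamma$.

> **HiddenForm$(k)$.** A uniform bit $b$ is drawn, then $\pi\sim\mu_b$, then $(\alpha,\beta)\sim\mathcal D_\pi$. The players must output $b$ with probability at least $2/3$.

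**Theorem 8.** *Classical protocols for HiddenForm$(k)$ need $\Omega(N^{1/8})$ bits.*

We prove this in Section 4.2. First we show that a short circuit exposes $b$. It acts on $\mathbb R^{\mathcal X}\otimes\mathbb R^2$ and has four kinds of gates:

- $\mathrm C\pi$ applies $\pi$ when the last qubit is 1;
- $\mathrm{Flip}$ replaces $s$ by $1-s$;
- $\mathrm{Shift}$ replaces $i$ by $i+1$;
- $H$ is the Hadamard gate on the last qubit.

**Lemma 9.** *The circuit $\big(\mathrm{Shift}\cdot(H\cdot\mathrm{Flip}\cdot\mathrm C\pi)^4\big)^{k+1}$ equals $T\otimes I$ for a matrix $T$. If $b=0$, then $T=I$. If $b=1$, then $T$ has eigenvalues $1$ and $-1$ with equal multiplicities.*

*Proof.* For $\chi=(\xi,\zeta)\in V$ let $|\chi\rangle=\sum_y(-1)^{\chi\cdot y}|\gamma(y)\rangle$, and put $a_{i,s}=\chi\cdot v_{i,s}$. Write $\mathsf X,\mathsf Z$ for the Pauli matrices. On $|i,s\rangle|\chi\rangle$, the gate $\mathrm C\pi$ applies $\mathsf Z^{a_{i,s}}$ to the qubit. The fourth power therefore restores $s$ and applies
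$$(H\mathsf Z^{a_{i,1-s}}H\mathsf Z^{a_{i,s}})^2=(\mathsf X^{a_{i,1-s}}\mathsf Z^{a_{i,s}})^2=(-1)^{a_{i,0}a_{i,1}}I.$$
The whole circuit visits each $i$ once and returns to the first. The exponent of the accumulated sign is
$$\sum_{i=0}^ka_{i,0}a_{i,1}=\xi^TG\xi+\xi\cdot\operatorname{diag}G+\zeta b=\zeta b,$$
since $\xi^TG\xi=\xi\cdot\operatorname{diag}G$ for symmetric matrices over $\mathbb F_2$. ∎

### 4.2 Main Technical Result

Let $F=\lceil2N^{1/8}\rceil$. For a partial injection $\tau$, write $|\tau|$ for the size of its domain and $\pi\supseteq\tau$ if $\pi$ extends it. For a distribution $\mu$ on permutations, write $\mu(\tau)=\Pr_{\pi\sim\mu}[\pi\supseteq\tau]$. The following theorem is proved in Appendix A.

**Theorem 10.** *Consider a classical protocol on inputs $\alpha,\beta\in S_N^r$ that communicates at most $N^{1/8}$ bits, including its output bit. Let $\operatorname{acc}(\pi)$ be its acceptance probability under $\mathcal D_\pi$. There are numbers $w_\tau\ge0$ such that, for every even $\pi$,*
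$$\Big|\operatorname{acc}(\pi)-\sum_{|\tau|\le F}w_\tau\mathbf 1[\pi\supseteq\tau]\Big|=o(1).$$
*The $o(1)$ bound depends only on $N$.*

A small $\tau$ can reveal $b$, so the ratio $\mu_0(\tau)/\mu_1(\tau)$ need not be close to 1. We show instead that any difference is dominated by a third distribution.

**Lemma 11.** *For large $k$ there is a distribution $\mu'$ on even permutations such that, whenever $|\tau|\le F$,*
$$|\mu_0(\tau)-\mu_1(\tau)|\le O(F^22^{-k/2})\,\mu'(\tau).$$

*Proof.* Let $h=\lfloor k/2\rfloor$, and let $Z$ be an independent uniform $h$-dimensional subspace of $\mathbb F_2^k$. For each $Z$ fix a linear map $\mathbb F_2^k\to\mathbb F_2^k$ with kernel $Z$. Apply it to the first component of every $v_{i,s}$, and use the resulting *projected vectors* in (3). This defines $\mu_b'$. We set $\mu'=(\mu_0'+\mu_1')/2$.

*Removing the labels.* We may assume that $\tau$ preserves the *color* $(i,s)$, since otherwise all the probabilities vanish. Then $\tau$ is a colored directed multigraph on $u\le2F$ elements of $V$, with some number $m$ of connected components. Fix a rooted spanning tree in each component.

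A *word* is a formal $\mathbb F_2$-sum of colors. It is evaluated by substituting the corresponding vectors. Let $w_x$ be the word along the tree path from the root to $x$. We form two lists:

- for each edge $x\to x'$ of color $\iota$, the *required* word $w_x+w_{x'}+\iota$;
- for distinct $x,x'$ in the same component, the *forbidden* word $w_x+w_{x'}$.

There are at most $3F^2$ listed words. A family of vectors *fits* if all required words evaluate to zero and no forbidden word does.

We have $\pi\supseteq\tau$ exactly when $\gamma^{-1}(x')=\gamma^{-1}(x)+v_\iota$ along every edge. This system has no injective solution unless the vectors fit. If they fit, each choice of values at the roots gives one solution, and at most a fraction $\binom u2/|V|\le F^22^{-k}$ of these fail to be injective. Therefore, for any fixed vectors,
$$\Pr_\gamma[\pi\supseteq\tau]=\Theta\cdot\mathbf 1[\text{fit}]\cdot(1-\eta),\qquad0\le\eta\le F^22^{-k},\tag{4}$$
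where $\Theta=|V|^m(|V|-u)!/|V|!$ depends only on $\tau$.

*Comparing with the projection.* Let $E_b$ be the event that the original vectors fit, and let $E_b'$ be the event that the projected vectors fit. Projection keeps zero values zero. It sends a given nonzero value to zero with probability at most $2^{h-k}$. Since $F^22^{h-k}=o(1)$,
$$\Pr_Z[E_b'\mid G]\ge1/2\quad\text{for every }G\in E_b.\tag{5}$$

Each word has original value $(x+Gy+e\operatorname{diag}G,\ eb)$, where $x,y\in\mathbb F_2^k$ and $e\in\mathbb F_2$ depend only on the word. If exactly one of $E_0,E_1$ occurs, then some listed word has $e=1$ and satisfies
$$x+Gy+\operatorname{diag}G=0.$$
Fix a listed word with $e=1$, and call this last event $R$.

Fix $Z$ as well. Adding $zz^T$ to $G$, for $z\in Z$, changes each column and the diagonal by an element of $Z$. So $E_b'$ is a union of cosets of the space spanned by these matrices $zz^T$. The linear map $G'\mapsto G'y+\operatorname{diag}G'$ sends $zz^T$ to $z$ whenever $z\cdot y=0$. Its rank on that space is therefore at least $h-1$, and $R$ has probability at most $2^{1-h}$ on each coset. Together with (5), this gives
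$$\Pr[E_b\cap R]\le2\Pr[E_b'\cap R]\le2^{2-h}\Pr[E_b'].$$

Summing over the listed words and using (4) and (5), we get
$$|\mu_0(\tau)-\mu_1(\tau)|\le\Theta\big(\Pr[E_0\triangle E_1]+F^22^{-k}\Pr[E_0]\big)\le O(F^22^{-h})\,\Theta\,(\Pr[E_0']+\Pr[E_1']).$$
Finally, (4) gives $\mu'(\tau)\ge\Theta(\Pr[E_0']+\Pr[E_1'])/4$. ∎

*Proof of Theorem 8.* Take a protocol of cost at most $N^{1/8}$. Averaging Theorem 10 over $\mu'$ gives $\sum_\tau w_\tau\mu'(\tau)\le1+o(1)$. The acceptance probabilities for $b=0$ and $b=1$ thus differ by at most
$$o(1)+\sum_\tau w_\tau|\mu_0(\tau)-\mu_1(\tau)|\le o(1)+O(F^22^{-k/2})=o(1).\qquad∎$$

### 4.3 Reduction to Dependence Testing

Call an interval $[a-\rho,a+\rho]$ *admissible* if $a\ge0$ and $a+\sqrt2\rho\le1$. The window $I_0$ is admissible. For $m\ge1$, the distances from 1 to the two ends of $I_m$ have ratio at most 4. This gives $\rho/(1-a)\le3/5$, so every window is admissible.

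For an admissible interval, put
$$\psi(\theta)=\varphi(a+\rho\cos\theta),\qquad c_L=\frac1\pi\int_0^{2\pi}\psi(\theta)\cos L\theta\,d\theta.$$

**Lemma 12.** *Let $L\ge1$ and $c_L\neq0$. With any number of samples, estimating $S_\varphi$ within $|c_L|/12$ on distributions with uniform marginals needs $\Omega(\min\{2^L,n/L\}^c)$ bits.*

*Proof.* We may assume that the minimum is large. Choose the largest $k$ with $170(k+1)\le L$ and $n_0:=4LN\le n$. Then $N\ge\min\{2^L,n/L\}^{\Omega(1)}$. We solve HiddenForm$(k)$ with $O(1)$ calls to the estimator.

*The gates.* In Lemma 9, replace each $\mathrm C\pi$ by its $2r$ controlled factors. This gives $169(k+1)$ gates. Pad with identities, and end with a rotation $\mathrm{Rot}_\omega$ of the qubit by a public angle $\omega$, so that there are $L$ gates $O_1,\dots,O_L$. Their product is $T\otimes\mathrm{Rot}_\omega$. Each $O_j$ is orthogonal and known to at least one player. Its absolute row and column sums all equal some $s_j\in[1,\sqrt2]$.

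*The distribution.* Attach a sign $z\in\{\pm1\}$ to each basis state and define
$$\tilde O_j\big((x',z'),(x,z)\big)=\frac{|O_j(x',x)|}{2s_j}+zz'\,\frac{O_j(x',x)}{2\sqrt2}.$$
This matrix is nonnegative and doubly stochastic. It acts as $O_j/\sqrt2$ on vectors that are odd in $z$. On even vectors it acts as $|O_j|/s_j$, with absolute values taken entrywise.

Let $\tilde W$ have the block $\tilde O_j$ in position $(j,j-1)$, with indices modulo $L$, and zeros elsewhere. Define $W$ in the same way from the $O_j$. Put
$$K_\omega=aI+\frac\rho{\sqrt2}(\tilde W+\tilde W^T)+(1-a-\sqrt2\rho)\frac J{n_0}.$$
By admissibility, $K_\omega$ is a symmetric doubly stochastic matrix of order $n_0$. Thus $p_\omega=K_\omega/n_0$ is a distribution with uniform marginals. Its canonical correlations are the absolute values of the eigenvalues of $K_\omega$.

*Sampling.* The distribution $p_\omega$ is a mixture, with public weights, of the pieces given by $I$, $J$, the blocks $\tilde O_j$ and their transposes. Each piece is known to one player and has publicly known marginals. Public coins choose the piece and the other player's label. The informed player then draws their own label from the conditional distribution. This produces any number of independent samples without communication.

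*The gap.* The even and odd subspaces are invariant under $K_\omega$. Replacing $\omega$ by $\omega+\pi$ negates $O_L$, so it leaves the even part unchanged. The odd part is $aI+\rho(W+W^T)/2$. The matrix $W$ is orthogonal and has characteristic polynomial $\det(\lambda^LI-T\otimes\mathrm{Rot}_\omega)$. The odd eigenvalues are therefore $a+\rho\cos\theta$, where $e^{i\theta}$ runs over the $L$-th roots of the eigenvalues of $T\otimes\mathrm{Rot}_\omega$.

If $b=1$, then $T$ and $-T$ have the same spectrum, so $S_\varphi(p_\omega)-S_\varphi(p_{\omega+\pi})=0$. If $b=0$, then $T\otimes\mathrm{Rot}_\omega$ has eigenvalues $e^{\pm i\omega}$, each $N$ times, and the difference is
$$\Gamma(\omega)=\frac1{2L}\sum_{j=0}^{2L-1}(-1)^j\,\psi\Big(\frac{\omega+\pi j}L\Big).$$
Substituting $\theta=(\omega+\pi j)/L$ in each term gives
$$\int_0^\pi\Gamma(\omega)\cos\omega\,d\omega=\frac12\int_0^{2\pi}\psi(\theta)\cos L\theta\,d\theta=\frac\pi2c_L.$$
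Since $\int_0^\pi|\cos\omega|\,d\omega=2$, we can fix $\omega$ with $|\Gamma(\omega)|\ge\frac34|c_L|$.

To obtain exactly $n$ labels, take the direct sum of $\lfloor n/n_0\rfloor$ copies of $K_\omega$ and an identity matrix, and do the same for $K_{\omega+\pi}$. The difference is now 0 if $b=1$, and has absolute value at least $\frac38|c_L|$ if $b=0$. Two estimates, amplified by taking medians, give it within $|c_L|/6$. This determines $b$, and Theorem 8 completes the proof. ∎

*Proof of Theorem 2.* Take $\varphi(\sigma)=|\sigma|$ and the window $I_0$. Then $\psi(\theta)=|\cos\theta|/\sqrt2$, and for even $L$,
$$|c_L|=\frac{2\sqrt2}{\pi(L^2-1)}\ge\frac{0.9}{L^2}.$$
Let $L$ be the largest even integer at most $\min\{(1000\epsilon)^{-1/2},\log n\}$. We may assume that $L$ is large. Put $\epsilon'=1/(1000L^2)$. Since $\epsilon'\ge\epsilon$, a tester for distance $\epsilon$ is also one for distance $\epsilon'$.

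In the instances of Lemma 12, the odd eigenvalues make up half of the spectrum of $K_\omega$. They have the form $\cos\theta/\sqrt2$, and $\cos^2\theta$ averages to $1/2$. The identity padding only increases $S_\varphi$. Hence these instances satisfy $\operatorname{dep}(p)\ge1/(4\sqrt2)-1/n\ge1/10$.

For each $D=1/10+j\epsilon'$ with $0\le j\le1/\epsilon'$, mix $p$ with the uniform distribution, giving $p$ weight $1/(10D)$. The mixture has uniform marginals and dependence $\operatorname{dep}(p)/(10D)$. Run the tester $O(\log L)$ times on each mixture and take the majority. With high probability it accepts whenever $\operatorname{dep}(p)\le D$ and, by (1), rejects whenever $\operatorname{dep}(p)\ge D(1+30\epsilon')$.

The least accepted $D$ is then within $60\epsilon'\le|c_L|/12$ of $\operatorname{dep}(p)=S_\varphi(p)-1/n$. By the proof of Lemma 12, these $O(L^2\log L)$ calls cost $\Omega((2^L/L)^c)$ bits in total. One call therefore costs $2^{\Omega(L)}$ bits. ∎

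*Proof of Theorem 3(3).* Let $k=\deg_\epsilon(\varphi)$, and assume $k\ge1$. Choose a window on which no polynomial of degree less than $k$ is within $\epsilon$ of $\varphi$. Jackson's theorem gives a sum $\sum_{j\le D}\kappa_jc_j\cos j\theta$ within $\epsilon/2$ of $\psi$, with $D=O(1/\epsilon)$. Its terms with $j<k$ form a polynomial of degree less than $k$ in $a+\rho\cos\theta$. Hence $\sum_{j=k}^D|c_j|>\epsilon/2$, and some $L\in[k,D]$ has $|c_L|=\Omega(\epsilon^2)$. Apply Lemma 12 with this $L$. ∎

*Proof of Corollary 4.* In part 1, sufficiency is Theorem 3(2). For necessity, take $n=\lceil2^{\deg_\epsilon(\varphi)}/\epsilon\rceil$, so that $\log n=O(1/\epsilon)$. Theorem 3(3) then gives $2^{c\deg_\epsilon(\varphi)}\le\mathrm{poly}(1/\epsilon)$. Analyticity follows from Bernstein's theorem, since the interiors of the windows cover $[0,1)$.

For the upper bounds in part 2, the players estimate within $c\epsilon^2$ the averages of the Chebyshev polynomials $T_{2j}$, for $j\le C/\epsilon$, over the numbers $\sigma_i(\hat p)$. These polynomials have Lipschitz constant $4j^2$ and weight $2^{O(j)}$. Lemma 7 and Protocol 1 therefore give the stated costs. Bob outputs any sorted list in $[0,1]^n$ consistent with the estimates. By Jackson's theorem, every 1-Lipschitz function has the same average, up to $\epsilon/2$, on this list and on the empirical one. By Kantorovich duality, the two lists differ by at most $\epsilon/2$ on average. Lemma 5 accounts for the remaining error.

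For the lower bound, let $\rho=1/\sqrt2$ and let $L$ be even. Define
$$\varphi(\rho\cos\theta)=\frac{\rho\sin\theta\,\sin((L+1)\theta)}{2(L+1)}=\frac{\rho\,(\cos L\theta-\cos(L+2)\theta)}{4(L+1)},$$
and let $\varphi=0$ outside $I_0$. This function is even. It is 1-Lipschitz because $|\sin((L+1)\theta)|\le(L+1)|\sin\theta|$, and it has $c_L=\rho/(4(L+1))$. An $\epsilon$-accurate list gives $S_\varphi$ within $\epsilon$. Apply Lemma 12 with $L$ a small constant multiple of $\min\{1/\epsilon,\log n\}$. ∎

## Appendix A Nonnegative Juntas for Interleaved Permutations

We prove Theorem 10. Throughout, $r=20$ and $N$ is large. An *edge* is a triple $(j,u,v)$, and $\alpha$ contains it if $\alpha_j(u)=v$. We call $(j,u)$ its *position*. A set $A\subseteq S_N^r$ is *spread* if
$$\Pr_{\alpha\in A}[\alpha\text{ contains }E]\le N^{-5|E|/6}$$
for every set $E$ of edges.

### A.1 Spread Rectangles Mix

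**Lemma 13.** *Let $\Delta=\lfloor N^{1/7}\rfloor$, and let $A,B\subseteq S_N^r$ have density at least $2^{-\Delta}$. Suppose that $A$ is spread and that each of the $2r$ permutations has constant sign on $A\times B$. Then, uniformly over all $\pi$ with the same sign as the product,*
$$\Pr_{(\alpha,\beta)\in A\times B}[g(\alpha,\beta)=\pi]=\frac{2+o(1)}{N!}.$$

*Proof.* Let $\varrho_\lambda$ be the real orthogonal irreducible representation indexed by a partition $\lambda$ of $N$. Let $d_\lambda$ be its dimension, and call $N-\lambda_1$ its *level*. Fourier inversion gives
$$N!\Pr[g=\pi]=\sum_\lambda d_\lambda\,\mathbb E\operatorname{Tr}\varrho_\lambda(\pi^{-1}g).\tag{6}$$
Since $\pi^{-1}g$ is even, a partition and its conjugate contribute equally. The trivial and sign representations contribute 2 together.

Put $T_A^\lambda=\mathbb E_{\alpha\in A}\bigotimes_j\varrho_\lambda(\alpha_j)$, and define $T_B^\lambda$ likewise. Absorb $\pi^{-1}$ into $\beta_r$, which does not change $\|T_B^\lambda\|_F$. When the trace is expanded, each of its $2r$ indices occurs once among Alice's factors and once among Bob's. By Cauchy–Schwarz, the $\lambda$-term in (6) has absolute value at most $d_\lambda\|T_A^\lambda\|_F\|T_B^\lambda\|_F$.

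*High levels.* Suppose that $\lambda$ and its conjugate both have level greater than $\Delta$. A cell $(i,j)$ with $i,j\ge2$ satisfies $N\ge ij\ge2(i+j-2)$. So the diagram meets at most $\max\{N-\Delta,N/2+1\}=N-\Delta$ antidiagonals. Filling the antidiagonals one after another, each in any order, gives standard tableaux. Since $m!\ge2^{m-1}$, it follows that $d_\lambda\ge2^\Delta$.

Parseval's identity on $S_N^r$ gives $\sum_\lambda d_\lambda^r\|T_A^\lambda\|_F^2\le2^\Delta$, and the same for $B$. These partitions therefore contribute at most $2^{-(r-2)\Delta}$ in total.

*Low levels.* Fix $1\le\ell\le\Delta$ and put $d=r\ell$. We prove the following two estimates, which are weak relatives of the level-$d$ inequalities of [KL23]:
$$\sum_{\lambda\text{ of level }\ell}\|T_B^\lambda\|_F^2\le(C\Delta)^d,\qquad\sum_{\lambda\text{ of level }\ell}\|T_A^\lambda\|_F^2\le(CN^{-1/3}\Delta^{1/2})^d.\tag{7}$$

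By Young's rule, $\varrho_\lambda$ occurs in the permutation representation on injective $\ell$-tuples exactly when its level is at most $\ell$. So $d_\lambda\le N^\ell$ at level $\ell$, and (7) bounds the contribution of this level by
$$N^\ell(CN^{-1/3}\Delta^{3/2})^{10\ell}\le(C'N^{-4/21})^\ell.$$
The sum over $\ell\ge1$ is $o(1)$. It remains to prove (7).

Let $\mathbf u$ range over lists of $r$ injective $\ell$-tuples, with $\alpha_j$ acting on the $j$-th tuple. For $\mathbf v\in[N]^d$, put $M_A(\mathbf v,\mathbf u)=\Pr_{\alpha\in A}[\alpha(\mathbf u)=\mathbf v]$, and define $M_B$ likewise. The matrices $T_A^\lambda$ of level $\ell$ are blocks of $M_A$ on mutually orthogonal subspaces, and the same holds for $B$. Set $q=2\lceil\Delta/d\rceil$ and $m=qd$, so that $2\Delta\le m\le42\Delta$.

*The bound for $B$.* Take independent $\beta,\beta'\in B$, and let $Y$ count the positions at which they agree. Then $\|M_B\|_F^2\le\mathbb EY^d$. A uniform permutation satisfies $\mathbb E\,2^{\#\text{fixed points}}\le e$, so the density of $B$ gives $\mathbb E2^Y\le e^r2^\Delta$. As $Y^m\le m^m2^Y$, we get
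$$\mathbb EY^d\le(\mathbb EY^m)^{d/m}\le(C\Delta)^d.$$

*The bound for $A$.* Summing out one coordinate is an equivariant map from functions on injective $\ell$-tuples to functions on injective $(\ell-1)$-tuples. It therefore annihilates every representation of level $\ell$. Extend vectors by zero to $[N]^d$. The subspaces carrying the $T_A^\lambda$ are then fixed by the projection $\Pi=(I-J/N)^{\otimes d}$. Hence
$$\sum_{\lambda\text{ of level }\ell}\|T_A^\lambda\|_F^2\le\|\Pi M_A\|_F^2=\langle\Pi M_A,M_A\rangle=(2N^{-5/6})^d\,\mathbb E_{\alpha\in A}h(\alpha),\tag{8}$$
where
$$h(\alpha)=\sum_{\mathbf u}f_{\mathbf u}(\alpha(\mathbf u)),\qquad f_{\mathbf u}(\mathbf v)=\frac{(\Pi M_A)(\mathbf v,\mathbf u)}{(2N^{-5/6})^d}.$$
Each $f_{\mathbf u}$ has mean zero in each of its $d$ arguments. Since $A$ is spread, $|f_{\mathbf u}|\le1$.

We bound $\mathbb Eh^q$ for uniform $\alpha\in S_N^r$. Each term in the expansion of $h^q$ involves a list of $m$ positions. Suppose that the list has $e$ distinct positions, of which $s$ occur exactly once. Then $s\ge2e-m$. The term is a function $f(z_1,\dots,z_e)$ of the values at these positions. It is bounded by 1 and has mean zero in each of the $s$ singleton variables.

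The values are distributed as independent uniform variables conditioned on the event $\mathcal E$ that values belonging to the same permutation are distinct. As $m^2\le N$, we have $\Pr[\mathcal E]\ge1/2$. Let $z,z'$ be independent uniform vectors. For a set $U$ of singleton indices, let $z^U$ be $z$ with its coordinates in $U$ replaced by those of $z'$. The mean-zero property gives
$$\mathbb E[f(z)\mathbf 1_{\mathcal E}(z)]=\mathbb E\Big[f(z)\sum_U(-1)^{|U|}\mathbf 1_{\mathcal E}(z^U)\Big].$$

The alternating sum has absolute value at most $2^s$. It vanishes unless, for every singleton $i$, one of $z_i,z_i'$ equals a variable with a different index. In that case at least $s/2$ of the at most $2m$ variables repeat an earlier one. This has probability at most $4^m(2m/N)^{s/2}$. So the expectation of the term has absolute value at most $2\cdot8^m(2m/N)^{e-m/2}$.

There are at most $\binom meN^em^{m-e}$ lists with $e$ distinct positions. Summing over $e$ gives $\mathbb Eh^q\le(C\sqrt{mN})^m$. Since $q$ is even and $\Delta/q\le d/2$,
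$$\mathbb E_{\alpha\in A}h\le(2^\Delta\,\mathbb Eh^q)^{1/q}\le(C'\sqrt{\Delta N})^d.$$
Substituting this in (8) proves (7). ∎

### A.2 Decomposing a Protocol

*Proof of Theorem 10.* By averaging over the coins, it suffices to treat a deterministic protocol. Split each accepting rectangle according to the signs of the $2r$ permutations, and discard the parts with odd product. At most $4^r2^{N^{1/8}}$ rectangles remain. We decompose each of them in a way that does not depend on $\pi$.

A pair $(\alpha,\beta)$ determines $N$ disjoint *paths* $(u_0,\dots,u_{2r})$, where $u_{2j-1}=\alpha_j(u_{2j-2})$ and $u_{2j}=\beta_j(u_{2j-1})$. A *node* is a nonempty rectangle $A\times B$ together with $f$ recorded paths that are present in all its pairs. The root is the given rectangle, with $f=0$. An edge is *free* if its position is not used by a recorded path.

Put $\Lambda=N^{1/7}/2$. A node with $f\ge F$ is *deep* and is not processed. Every other node is processed as follows.

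1. Start with $A^\circ=A$. Suppose that $A^\circ$ has density at least $2^{-\Lambda}$ in $S_N^r$, and that some nonempty set $E$ of free edges is contained in more than a fraction $N^{-5|E|/6}$ of its members. Remove these members from $A^\circ$ and call their set $A_E$. Repeat for as long as possible.
2. Split each $A_E\times B$ according to the paths through the edges of $E$. The parts are rectangles. They become the children of the node, with the new paths added to the record.
3. Call $A^\circ\times B$ the *cell* of the node. It is *good* if both $A^\circ$ and $B$ have density at least $2^{-\Lambda}$, and *bad* otherwise.

The cells and the deep nodes partition the root. In Step 1, every removal except the last leaves density at least $2^{-\Lambda}$. The sets $E$ chosen at one node therefore satisfy
$$\sum_EN^{-5|E|/6}\le\Lambda+1.\tag{9}$$

*Counting nodes.* Fix an even $\pi$. A node *agrees* with $\pi$ if $u_{2r}=\pi(u_0)$ on each recorded path. All other nodes have $\mathcal D_\pi$-mass zero. Let $\vartheta=2e^{2r-1}$, and give a node with $f$ paths the weight $\vartheta^fN^{-(2r-1)f}$.

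Under $\mathcal D_\pi$, any $2r-1$ of the permutations are independent and uniform. Also $N!/(N-f)!\ge(N/e)^f$. So the mass of a node is at most $2^{-f}$ times its weight.

Consider the agreeing children that come from a set $E$ of size $s$. Each is specified by the following choices:

- a subset of $E$ containing one edge from each new path, say $f'$ edges in all;
- the new path on which each other edge of $E$ lies, in at most $N^{s-f'}$ ways;
- the remaining vertices of the new paths, in at most $N^{2rf'-2s}$ ways.

The last count holds because the edges of $E$ fix $2s$ vertices and $\pi$ fixes the last vertex of each path. For each of the at most $2^s$ subsets, there are thus at most $N^{(2r-1)f'-s}$ children. Their total weight is at most $(2\vartheta/N)^s$ times that of the parent. By (9),
$$\sum_E(2\vartheta/N)^{|E|}\le2\vartheta N^{-1/6}(\Lambda+1)\le\frac12.$$
Hence all the agreeing nodes together have weight at most 2.

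*The discarded mass.* Deep nodes have total mass at most $2\cdot2^{-F}$. Every other agreeing node has weight at least $N^{-2rF}$, so there are at most $2N^{2rF}$ of them. Each player's input is uniform under $\mathcal D_\pi$, so a bad cell has mass at most $2^{-\Lambda}$. Since $F\log N=o(\Lambda)$, bad cells have total mass at most $2^{-F}$. Summed over all roots, the discarded mass is at most $3\cdot4^r2^{N^{1/8}-F}=o(1)$.

*Good cells.* Consider a good cell with $f<F$ recorded paths, and let $\tau$ map their first vertices to their last vertices. The cell has mass zero unless $\pi\supseteq\tau$.

Suppose that $\pi\supseteq\tau$. Delete the recorded paths and renumber each layer by $[N-f]$. The reduced set $A^\circ$ is spread, because Step 1 stopped while its density was at least $2^{-\Lambda}$. The reduction does not decrease densities, and $\Lambda\le\lfloor(N-f)^{1/7}\rfloor$. Each reduced permutation has constant sign. The reduced product and the reduced $\pi$ have the same sign, since both originals are even and extend $\tau$. Lemma 13 now gives
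$$\mathcal D_\pi(A^\circ\times B)=(1+o(1))\,\frac{2|A^\circ||B|}{(N!)^{2r-1}(N-f)!}\,\mathbf 1[\pi\supseteq\tau].$$

Let $w_\tau$ be the sum of the displayed fractions over all good cells with partial map $\tau$. Uniformly over even $\pi$,
$$\operatorname{acc}(\pi)=(1+o(1))\sum_\tau w_\tau\mathbf 1[\pi\supseteq\tau]+o(1).$$
Since $\operatorname{acc}(\pi)\le1$, the sum is at most $1+o(1)$, and the theorem follows. ∎
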